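# Minimal Sample Sizes for Counting Weak Factors in Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations of a $p$-dimensional time series are needed to count its factors. A fixed number $r_0$ of the factors are strong, the others have strength $p^{1-\delta}$, and the noise is stationary with unknown serial and cross-sectional correlation. Zhang, Pan, Yao and Zhou (2021) count $r$ weak factors from $n\gg rp^{\delta}$ observations. We take $n=O(p)$, no intercept, loadings with no prescribed pattern, and factors with bounded conditional densities. If there are at most $\bar q$ factors, with $\bar q\ge r_0+2$ fixed, consistent counting is possible if and only if $n\gg p^{2\delta-1}$ and eventually $n\ge \bar q+\lfloor\sqrt{2\bar q}+1/2\rfloor$. If $\bar q\le p/2$ diverges and $n\gg p^{2\delta-1}$, the threshold is $n\sim\bar q$. The main tool is a proof that no Toeplitz perturbation brings a random low-rank matrix close to a matrix of lower rank. For block diagonal weak loadings, the lower bounds apply to all rotation-invariant estimators.

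## 1 Introduction

Most analyses of a large panel of time series begin by choosing the number of factors. The usual rules look for a drop in the eigenvalues of the sample covariance matrix (Bai and Ng 2002, Onatski 2010, Ahn and Horenstein 2013), or of a matrix built from sample autocovariances (Lam and Yao 2012, Qiao *et al.* 2025). Weak factors make the drop hard to find, especially when the noise is serially correlated. Choi and Yuan (2024) and Lyu and Yuan (2025) study the estimation of such factors under dependent noise.

The clustering model of Zhang *et al.* (2021) makes the task harder still. Each cluster has its own factors, of strength $p^{1-\delta}$. Their total number $r$ may grow like $p^\delta$, and it has to be found exactly. Theorem 3 of that paper does so when $rp^\delta=o(n)$ and $n=O(p)$. If $r\asymp p^\delta$, this requires $n\gg r^2$ and excludes every $\delta\ge1/2$.

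Our aim is to find how far this requirement can be lowered. We use the fact that stationary noise contributes a nearly Toeplitz matrix to the $n\times n$ matrix of inner products between observations. A realized factor path does not, even if the factor is stationary. Put
$$
n_*(q)=q+\min\{k\ge1:\ k(k+1)/2\ge q\}=q+\lfloor\sqrt{2q}+1/2\rfloor. \tag{1}
$$
Its values $2,4,5,7,8,9,11,\dots$ are the positive integers that are not triangular. Under the assumptions of Section 2, which include a density condition on the factors, we prove three things.

First, when $\delta<1/2$, a fixed number $n_*(\bar q)$ of observations suffices to count up to $\bar q$ factors as $p\to\infty$, and one observation fewer does not. Secondly, when $\bar q\asymp p^\delta$, the threshold is $n\sim\bar q$ for every $\delta\in(0,1)$. Thirdly, about twice as many observations allow the count to be read off a single eigendecomposition. The lower bounds concern unrestricted loadings, a setting that Theorem 3 of Zhang *et al.* (2021) covers by their Remark 4.

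Several ingredients have predecessors. The parameter count behind (1) is that of Ledermann (1937) for a low-rank matrix plus a *diagonal* matrix; see Bekker and ten Berge (1997) for generic identification in that model. Fortin *et al.* (2023) use the diagonal model for short panels, and Zhang, Cai and Wu (2022) remove a diagonal bias in high dimensions. Cancelling a Toeplitz noise covariance by subtraction is the covariance differencing of Paulraj and Kailath (1986) and Prasad *et al.* (1988), on which our fast estimator is based. The necessity of $n\gg p^{2\delta-1}$ is the known detection boundary for one spike (Onatski *et al.* 2013, Cai *et al.* 2015). To our knowledge, the new results are the exact threshold (1) under unknown autocorrelation and the sufficiency of $n\ge(1+\alpha)q$, for any fixed $\alpha>0$, for a diverging number $q$ of factors under such noise.

Section 2 gives the model and Section 3 the estimators. Sections 4 and 5 state the upper and lower bounds, and Section 6 contains further comments. The proofs are in the supplementary material that follows.

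We write $\sigma_j(M)$ for the $j$-th largest singular value of $M$, $\|M\|=\sigma_1(M)$, and $\|M\|_F$ for the Frobenius norm. The symmetric $n\times n$ matrices form the space $\mathcal S$, and the Toeplitz ones form the $n$-dimensional subspace $\mathcal T$. The relation $a\asymp_p b$ means that $a/b$ and $b/a$ are both $O_p(1)$. Constants $C$ do not depend on $n$ or $p$ and may change from line to line.

## 2 Models

We observe $y_1,\dots,y_n\in\mathbb R^p$, where
$$
y_t=\Lambda f_t+Ge_t. \tag{2}
$$
Here $\Lambda$ is a non-random $p\times q$ matrix and $q=r_0+r$. The integer $r_0\ge1$ and the exponent $\delta\in(0,1)$ are fixed. Everything else, including $n$ and $r\ge1$, may depend on $p$. Throughout, $p\to\infty$ and $n=O(p)$, and $n$ may stay bounded. Put $Y=(y_1,\dots,y_n)$ and $F=(f_1,\dots,f_n)^\top$. Below, $K\ge1$ is a constant.

**Assumption 1.** The eigenvalues $\mu_1\ge\dots\ge\mu_q$ of $\Lambda^\top\Lambda$ satisfy $\mu_1\asymp\mu_{r_0}\asymp p$ and $\mu_{r_0+1}\asymp\mu_q\asymp p^{1-\delta}$.

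**Assumption 2.** $G$ is a non-random $p\times p$ matrix with $\|G\|\le K$, and (i) or (ii) holds.

(i) $e_t=\sum_{s\ge0}\phi_s\xi_{t-s}$ with $\sum_s|\phi_s|\le K$. The entries of all the $\xi_t$ are i.i.d. with mean 0, variance 1 and $(4+c_0)$-th absolute moment at most $K$, for a fixed $c_0>0$.

(ii) The $p$ component series of $e_t$ are independent, centred and weakly stationary. For each $i$ and each unit $v\in\mathbb R^n$, the sub-Gaussian norm of $\sum_tv_te_{t,i}$ is at most $K$.

**Assumption 3.** $\|F\|=O_p(\sqrt n+\sqrt q)$. For every $t$, every $j\le q$ and every $q\times j$ matrix $O$ with orthonormal columns, $O^\top f_t$ has a density bounded by $K^j$, conditionally on $f_1,\dots,f_{t-1}$ and the whole noise process.

**Remark 1.** (i) In the notation of Zhang *et al.* (2021), $\Lambda$ consists of $p^{1/2}A$ and $p^{(1-\delta)/2}\binom B0$. Their Assumption 2 then gives our Assumption 1. Our Assumption 2 is their noise condition, with $4+c_0$ moments in place of 4.

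(ii) Assumption 3 is not implied by their conditions. It replaces their stationarity, mixing and autocovariance conditions on the factors, and it allows strong and weak factors to be dependent.

(iii) For example, let $f_t=\sum_{s\ge0}\Psi_su_{t-s}$ with $\sum_s\|\Psi_s\|$ and $\|\Psi_0^{-1}\|$ bounded. Let the entries of the $u_t$ be centred and independent of each other and of the noise, with uniformly bounded densities and $(4+c_0)$-th moments. Then Assumption 3 holds, by (F1) below and the bound of Rudelson and Vershynin (2015) on the densities of projections.

## 3 A counting algorithm

For $M\in\mathcal S$ define
$$
\rho_j(M)=\inf_{T\in\mathcal T}\sigma_j(M-T).
$$
This is the distance in operator norm from $M$ to the matrices of the form "Toeplitz plus symmetric of rank below $j$". It is non-increasing in $j$, is 1-Lipschitz in $M$, and is unchanged by adding an element of $\mathcal T$ to $M$.

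**Step 1** (Inner products.) Form the $n\times n$ matrix $S=Y^\top Y$.

**Step 2** (Removal of the noise.) Compute $\hat\rho_j=\rho_j(S)$ for $1\le j\le n$.

**Step 3** (The numbers of factors.) For $1\le j<n$ put
$$
\hat R_j=\frac{\hat\rho_j+\sqrt{np}}{\hat\rho_{j+1}+\sqrt{np}}.
$$
Let $\hat r_0<\hat q$ be the positions of the two largest ratios, and let $\hat r=\hat q-\hat r_0$.

Step 2 is a non-convex problem. It has the following fast substitute.

**Step 2′** (Differencing.) Form $\nabla S=(S_{s+1,t+1}-S_{s,t})_{1\le s,t<n}$. Let $\hat\rho_j$ be the positive part of its $j$-th largest eigenvalue, and let $\hat\rho_n=0$.

**Remark 2.** A weak factor contributes a term of norm about $np^{1-\delta}$ to $S$. The noise contributes a term of norm up to order $p$, which is larger when $n=o(p^\delta)$. However, the noise term is within $O_p(\sqrt{np})$ of $\mathcal T$. After Step 2 or 2′, the factor therefore stands out as soon as $np^{1-2\delta}\to\infty$.

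**Example 1.** For $n=2$ we have $\rho_1(S)=\big|\|y_1\|^2-\|y_2\|^2\big|/2$. Consider a single weak factor with $\delta<1/2$ and no strong factor. Then $\rho_1(S)=\mu_1\{|f_1^2-f_2^2|/2+o_p(1)\}$, whereas noise alone gives $O_p(\sqrt p)$. Two observations thus reveal a factor that has a density. This statistic misses a factor with values $\pm1$, which illustrates the role of Assumption 3.

## 4 Asymptotic properties of the estimators

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$
np^{1-2\delta}\to\infty,\qquad n\ge n_*(q),\qquad \liminf n/q>1.
$$
*Then the output of Step 2 satisfies*
$$
\hat\rho_1\asymp_p\hat\rho_{r_0}\asymp_p np,\qquad \hat\rho_{r_0+1}\asymp_p\hat\rho_q\asymp_p np^{1-\delta},\qquad \hat\rho_{q+1}=O_p(\sqrt{np}), \tag{3}
$$
*and $P(\hat r_0=r_0,\ \hat r=r)\to1$.*

For bounded $q$ the third condition follows from the second. For $q\to\infty$ the second eventually follows from the third.

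**Theorem 2.** *Let Assumptions 1–3 hold. If $np^{1-2\delta}\to\infty$, $n\ge2q+1$ and $\liminf n/q>2$, then the conclusions of Theorem 1 hold with Step 2′ in place of Step 2.*

**Remark 3.** Neither estimator needs $\delta$, the constants in the assumptions, or an upper bound on $q$. Both theorems apply to block diagonal loadings in particular.

## 5 Lower bounds

Fix $\delta$, $r_0$, and sequences $n=O(p)$ and $\bar q$ with $r_0+2\le\bar q\le p/2$. We say that *consistent counting is possible* if some estimator has $P(\hat q=q)\to1$ along every sequence of models that satisfies Assumptions 1–3 with $q\le\bar q$. The estimator may depend on $\delta$, $r_0$ and $\bar q$.

**Theorem 3.** *Consistent counting is impossible if, along some subsequence, one of the following holds:*

*(i) $\bar q$ is constant and $n<n_*(\bar q)$;*

*(ii) $\bar q\to\infty$ and $n\le(1-\alpha)\bar q$ for a fixed $\alpha>0$;*

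*(iii) $n=O(p^{2\delta-1})$.*

*This remains true if $G=I_p$ and the factors and noise are independent, stationary, finitely dependent Gaussian processes.*

Since $n_*$ is increasing, Theorems 1 and 3 give the following.

**Corollary 1.** *(i) For fixed $\bar q$, consistent counting is possible if and only if $np^{1-2\delta}\to\infty$ and $n\ge n_*(\bar q)$ for all large $p$.*

*(ii) Let $\bar q\to\infty$. Consistent counting is impossible if $\liminf n/\bar q<1$. It is possible if $\liminf n/\bar q>1$ and $np^{1-2\delta}\to\infty$. The last condition is redundant when $\bar q\asymp p^\delta$.*

**Remark 4.** (i) With serially uncorrelated noise, the Toeplitz term in Lemma 1 below is a multiple of $I_n$. For fixed $\bar q$ and $\delta<1/2$, one can then count from $\bar q+1$ observations by subtracting the smallest eigenvalue of $S$. The further observations in (1), about $\sqrt{2\bar q}$ of them, are the cost of unknown autocorrelation.

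(ii) In the models used for Theorem 3, the law of $S$ depends on $\Lambda$ only through $\Lambda^\top\Lambda$. Suppose $\bar q=O(p^\delta)$. Take a QR decomposition of $\Lambda$, absorb the triangular matrix into the factors, and replace the orthonormal matrix by one whose weak columns are block diagonal. The law of $S$ does not change. Hence the lower bounds also hold for clustered loadings, for every estimator that is invariant under orthogonal transformations of $\mathbb R^p$. Step 1 of Zhang *et al.* (2021) is such an estimator. We claim no lower bound for methods that exploit the zeros of block diagonal loadings.

(iii) The factors in these models can be given non-singular autocovariances at any fixed number of lags. The proof of part (i) works for any Gaussian factor path with a fixed non-singular covariance. In parts (ii) and (iii), multiply $Y$ on the right by the square root of the covariance matrix of a fixed moving average with positive spectral density. This is a bijection of the data.

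## 6 Miscellaneous comments

**Unknown mean.** If (2) contains an intercept, apply the algorithm to $y_{t+1}-y_t$. The differenced model satisfies Assumptions 1–3, so the upper bounds need at most one more observation.

**Computation.** We do not know a polynomial-time estimator that attains Theorem 1 when $q\to\infty$ and $n/q$ lies between 1 and 2.

**The critical window.** For diverging $\bar q$ the threshold is located to first order only. We do not claim that $\sqrt{2\bar q}$ remains the correct second-order term.

## Supplementary material: proofs

We use the Hanson–Wright inequality, Sudakov's inequality and standard net bounds (Vershynin 2018), together with four further results.

**(F1)** (Vershynin 2011, Theorem 1.1.) Let $A$ be $N\times b$ with independent centred entries whose $(4+c_0)$-th absolute moments are bounded by $K$. Let $B$ be a non-random $a\times N$ matrix. Then $\mathbb E\|BA\|\le C\|B\|(\sqrt a+\sqrt b)$.

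**(F2)** (Szarek 1991.) A $b\times b$ standard Gaussian matrix satisfies $P(\sigma_{b-j+1}\le xj/\sqrt b)\le(Cx)^{j^2}$ for $1\le j\le b$ and $x>0$.

**(F3)** (Warren 1968; Pollack and Roy 1993.) A family of $N\ge n$ real polynomials of degree at most $k$ in $n$ variables has at most $(CkN/n)^n$ sign patterns in $\{-1,0,1\}^N$.

**(F4)** (Wongkew 1993.) In a fixed ball of $\mathbb R^\nu$, the points within $\eta\le1$ of the zero set of a non-zero polynomial have volume at most $C\eta$. Here $C$ depends only on $\nu$, the radius and the degree.

### S.1 The noise is nearly Toeplitz

**Lemma 1.** *Let Assumptions 1–3 hold with $q\le n$, and put $D_\mu=\mathrm{diag}(\mu_1,\dots,\mu_q)$. Then*
$$
S=\tilde FD_\mu\tilde F^\top+T_0+W,
$$
*where $T_0\in\mathcal T$, $\|W\|=O_p(\sqrt{np})$, and $\tilde F$ satisfies Assumption 3.*

*Proof.* Let $\Lambda=UD_\mu^{1/2}O^\top$ be a singular value decomposition, and let $E=(e_1,\dots,e_n)$. Splitting $Y$ along the range of $U$ gives
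$$
S=\tilde FD_\mu\tilde F^\top+E^\top HE,\qquad \tilde F=FO+E^\top G^\top UD_\mu^{-1/2},\qquad H=G^\top(I-UU^\top)G.
$$
In both cases of Assumption 2, $T_0=\mathbb E(E^\top HE)$ is Toeplitz. Put $W=E^\top HE-T_0$. Given the noise, $\tilde F$ is a translate of $FO$, so it inherits the density bounds. It remains to bound $W$ and to show that $\|U^\top GE\|=O_p(\sqrt n)$.

In case (ii), $Ev$ has independent centred sub-Gaussian coordinates for every unit $v$. The Hanson–Wright inequality gives
$$
P(|v^\top Wv|>x)\le2\exp\{-C^{-1}\min(x^2/p,\,x)\}.
$$
A net of size $9^n$ yields $\|W\|=O_p(\sqrt{np}+n)=O_p(\sqrt{np})$. For unit $w$ and $v$, the variable $w^\top U^\top GEv$ has bounded sub-Gaussian norm, so nets also give the second bound.

In case (i), $E=\sum_s\phi_s\Xi_s$ with $\Xi_s=(\xi_{1-s},\dots,\xi_{n-s})$. The second bound follows from (F1). After centring, each $\Xi_s^\top H\Xi_{s'}$ is a submatrix of $Z=\Xi^\top H\Xi-(\mathrm{tr}H)I$, for a $p\times2n$ matrix $\Xi$ of i.i.d. innovations. It therefore suffices to show that $\mathbb E\|Z\|\le C\sqrt{np}$.

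Each diagonal entry of $Z$ has variance at most $Cp$, so the diagonal part has expected norm at most $C\sqrt{np}$. The off-diagonal part is four times the average of $P_I\Xi^\top H\Xi P_{I^c}$ over all subsets $I$ of the columns, where $P_I$ is a coordinate projection. Condition on the columns in $I$ and apply (F1), and then apply (F1) to those columns. The expected norm is at most $C\sqrt n\,\mathbb E\|\Xi P_I\|\le C\sqrt{np}$. ∎

### S.2 A fixed number of observations

For $j<n$ put $d_j=\binom{n-j+1}2-n$. For $n\ge q$,
$$
d_{q-1}=\binom{n-q+1}2+1-q,\qquad\text{so}\qquad d_{q-1}>0\iff n\ge n_*(q). \tag{4}
$$
For an $n\times j$ matrix $F$, define a linear map $\mathcal L_F:\mathcal T\times\mathbb R^{n\times j}\to\mathcal S$ by
$$
\mathcal L_F(\Delta,H)=\Delta+FH^\top+HF^\top.
$$
Call $F$ *regular* if it has rank $j$ and the image of $\mathcal L_F$ has codimension $\max(d_j,0)$.

The next lemma says that counting parameters gives the right answer in every case. It is related to the maximal rank theorem for rational curves (Ballico and Ellia 1987). We give a direct proof.

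**Lemma 2.** *For $1\le j<n$, the non-regular matrices lie in a proper algebraic subset of $\mathbb R^{n\times j}$.*

*Proof.* Let $F$ have rank $j$, put $k=n-j$, and let the columns of $Q=(a_1,\dots,a_k)$ be a basis of $\ker F^\top$. The matrices $FH^\top+HF^\top$ form the kernel of the surjection $M\mapsto Q^\top MQ$ from $\mathcal S$ onto the symmetric $k\times k$ matrices. So $F$ is regular exactly when $T\mapsto Q^\top TQ$ has on $\mathcal T$ its largest possible rank, $\min\{n,\binom{k+1}2\}$. The minors of $\mathcal L_F$ are polynomials in $F$, so one example suffices.

Identify vectors in $\mathbb R^n$ with polynomials of degree below $n$, and put
$$
a\circ b=a(z)b(1/z)+a(1/z)b(z).
$$
This lies in the space $\mathcal C_n$ of polynomials in $z+1/z$ of degree below $n$. The matrix $T=(\tau_{|s-t|})$ defines the functional $z^i\mapsto\tau_{|i|}$, which takes $a\circ b$ to $2a^\top Tb$. Every linear functional on $\mathcal C_n$ arises in this way. The rank in question is therefore the dimension of the span of all the $a_i\circ a_{i'}$.

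We claim that for $k\le n\le\binom{k+1}2$ there are $k$ linearly independent polynomials of degree below $n$ whose products span $\mathcal C_n$. Larger $n$ are then covered by the polynomials found for $n=\binom{k+1}2$.

The claim is clear for $k=1$. Suppose that it holds for $k$. Any $n'$ with $k+1\le n'\le\binom{k+2}2$ can be written as $n+h$ with $k\le n\le\binom{k+1}2$ and $1\le h\le k+1$. Take $a_1,\dots,a_k$ for this $n$. By their independence, there are distinct $z_1,\dots,z_h\in(0,1)$ for which the matrix $(a_i(1/z_l))_{l,i}$ has rank $\min(h,k)$. Put $g(z)=\prod_l(z-z_l)$, and consider
$$
ga_1,\ \dots,\ ga_k,\ z^m,\qquad\text{where }0\le m<h.
$$
These are independent and have degree below $n'$.

Evaluation at $z_1,\dots,z_h$ maps $\mathcal C_{n'}$ onto $\mathbb R^h$. Its kernel is $g(z)g(1/z)\mathcal C_n$, which is spanned by the products $(ga_i)\circ(ga_{i'})$. Evaluate the remaining products and divide the $l$-th coordinate by $z_l^m$. This gives the vectors
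$$
\big(g(1/z_l)\,a_i(1/z_l)\big)_{l\le h}\quad(1\le i\le k)\qquad\text{and}\qquad(2z_l^{-m})_{l\le h}.
$$
The first $k$ do not depend on $m$, and they span a space of dimension $\min(h,k)\ge h-1$. As $m$ varies, the last vector runs through a Vandermonde basis of $\mathbb R^h$. For some $m$, the $k+1$ vectors therefore span $\mathbb R^h$. This proves the claim. ∎

**Local coordinates.** We need coordinates that work uniformly in the factor strengths. Let $F_0$ be regular, and let $\nu$ be the rank of $\mathcal L_{F_0}$. Choose linear maps $\theta\mapsto(\Delta_\theta,H_\theta)$ on $\mathbb R^\nu$ and $\pi:\mathcal S\to\mathbb R^\nu$ such that $\pi\mathcal L_{F_0}(\Delta_\theta,H_\theta)=\theta$. For diagonal $D\succeq I$, put $F_\theta=F+H_\theta D^{-1}$ and
$$
\begin{aligned}
\Phi(\theta)&=\pi\big(\Delta_\theta+F_\theta DF_\theta^\top-FDF^\top\big)\\
&=\theta+\pi\big\{(F-F_0)H_\theta^\top+H_\theta(F-F_0)^\top+H_\theta D^{-1}H_\theta^\top\big\}.
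\end{aligned} \tag{5}
$$
Since $\|D^{-1}\|\le1$, there are $a>0$ and a ball $\Theta$ centred at 0, neither depending on $D$, such that
$$
\|H_\theta\|\le a\quad\text{and}\quad\|\Phi'(\theta)-I\|\le1/2\qquad\text{for }\theta\in\Theta,\ \|F-F_0\|\le2a. \tag{6}
$$

**Proposition 1.** *Fix $q$, $K$ and $n\ge n_*(q)$. The Lebesgue measure of*
$$
\{F\in\mathbb R^{n\times q}:\ \|F\|\le K,\ \rho_q(FDF^\top)<\eta\}
$$
*tends to 0 as $\eta\to0$, uniformly over diagonal $D\succeq I$.*

*Proof.* Let $\mathcal B=\{F:\rho_q(FDF^\top)<\eta\}$. By Lemma 2, after discarding a set of arbitrarily small measure we are left with a compact set of regular matrices. It is thus enough to show, for each regular $F_0$, that $\mathcal B\cap\{\|F-F_0\|\le a\}$ has measure at most $C\eta$.

Let $\mathcal V=\mathcal T+\{M\in\mathcal S:\mathrm{rank}\,M<q\}$. This semialgebraic set has codimension at least $d_{q-1}$. By (4), $d_{q-1}>\max(d_q,0)$, so $\dim\mathcal V<\nu$. Hence $\pi(\mathcal V)$ lies in the zero set of a non-zero polynomial.

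Fix $F$ with $\|F-F_0\|\le2a$. If $F_\theta\in\mathcal B$, then $\Phi(\theta)$ is within $C\eta$ of $\pi(\mathcal V)-\pi(FDF^\top)$. Translation does not change the degree of a polynomial. By (6), $\Phi$ is injective on $\Theta$, has Jacobian at least $2^{-\nu}$, and maps $\Theta$ into a fixed ball. So (F4) shows that $\{\theta\in\Theta:F_\theta\in\mathcal B\}$ has measure at most $C\eta$.

Integrate this bound over $\|F-F_0\|\le2a$ and exchange the two integrals. For each $\theta$, the map $F\mapsto F_\theta$ is a translation by at most $a$, so its image covers $\{\|F-F_0\|\le a\}$. This gives the required bound. ∎

### S.3 A growing number of observations

The next result is a rigidity statement in the spirit of Valiant (1977), with Toeplitz perturbations in place of sparse ones.

**Proposition 2.** *Fix $\alpha\in(0,1)$ and $K\ge1$. Let $n\to\infty$ and $1\le q\le(1-\alpha)n$. Let $F$ be a random $n\times q$ matrix such that $\sqrt nF$ has a density at most $K^{nq}$, and $\sqrt nFw$ has a density at most $K^n$ for every unit $w$. Let $D\succeq I$ be a non-random diagonal matrix with at most $K$ entries larger than $K$. Then, for some $\eta=\eta(\alpha,K)>0$,*
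$$
P\{\|F\|\le K,\ \rho_q(FDF^\top)<\eta\}\to0.
$$

*Proof.* All events below are intersected with $\{\|F\|\le K\}$. We must bound $\sigma_q(FDF^\top+T)$ from below for all $T\in\mathcal T$ at once. Parts (a)–(c) treat those $T$ with few large eigenvalues, and parts (d)–(e) treat the others.

*(a) The range of $F$ avoids any given narrow cone.* For a non-random cone $\mathcal U\subset\mathbb R^n$ and $g\sim N(0,I_n)$, let
$$
\omega(\mathcal U)=\mathbb E\sup\{g^\top u:u\in\mathcal U,\ \|u\|\le1\}.
$$
There is $b=b(\alpha,K)\in(0,1)$ such that, if $\omega(\mathcal U)\le b\sqrt n$, then outside an event of probability $e^{-n}$,
$$
\mathrm{dist}(Fw,\mathcal U)\ge b\qquad\text{for all unit }w. \tag{7}
$$
Indeed, only $u$ with $\|u\|\le K+1$ matter. By Sudakov's inequality, this part of $\mathcal U$ has a $b$-net of size $C^n$, with $C$ independent of $b$. The unit sphere of $\mathbb R^q$ has a $b$-net of size $(3/b)^q$. If (7) fails, some pair of net points has $\|Fw-u\|\le(K+2)b$. For a given pair, the density bound makes this probability at most $(Cb)^n$. The total is at most $C^nb^{\alpha n}$, which is below $e^{-n}$ for small $b$.

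*(b) Nearly low-rank Toeplitz matrices generate a narrow cone.* For small constants $\gamma,\kappa>0$, put $\ell=\lfloor\gamma n\rfloor$ and
$$
\mathcal U=\{Tx:\ T\in\mathcal T,\ x\in\mathbb R^n,\ \sigma_{\ell+1}(T)\|x\|\le\kappa\|Tx\|\}.
$$
We claim that, for large $n$,
$$
\omega(\mathcal U)\le C(\gamma^{1/6}+\kappa)\sqrt n. \tag{8}
$$
Cai *et al.* (2016) make a related width calculation for Hankel matrices.

Let $J=\lceil\gamma^{1/3}n\rceil\le n/2$. For $u\in\mathbb R^n$, let $\mathcal H(u)$ be the matrix with entries $u_{t-j}$, for $J\le t\le n$ and $0\le j<J$. Take $u=Tx$ as in the definition of $\mathcal U$, with $\|u\|\le1$. Since $T$ is Toeplitz,
$$
u_{t-j}=\sum_{s\le n/2}T_{t,\,s+j}\,x_s+\sum_{s>n/2}T_{t-J+1,\,s+j-J+1}\,x_s,
$$
and all the indices lie in $\{1,\dots,n\}$. Thus $\mathcal H(u)=T_1X_1+T_2X_2$, where $T_1,T_2$ consist of rows of $T$ and $\|X_i\|_F\le\sqrt J\|x\|$. Replacing $T$ by its best approximation of rank $\ell$ gives
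$$
\mathcal H(u)=A+B,\qquad\mathrm{rank}\,A\le2\ell,\qquad\|B\|_F\le2\kappa\sqrt J,\qquad\|A\|_F\le3\sqrt J.
$$

All but at most $2J$ coordinates of $u$ occur exactly $J$ times in $\mathcal H(u)$, and the others occur less often. Let $g_0$ be the restriction of $g$ to the exceptional coordinates, and let $\|\cdot\|_4$ be the Schatten 4-norm. By Hölder's inequality,
$$
\begin{aligned}
g^\top u&\le\|g_0\|+J^{-1}\mathrm{tr}\{\mathcal H(g)^\top\mathcal H(u)\}\\
&\le\|g_0\|+J^{-1/2}\big\{3(2\ell)^{1/4}\|\mathcal H(g)\|_4+2\kappa\|\mathcal H(g)\|_F\big\}.
\end{aligned}
$$
The entries of $\mathcal H(g)^\top\mathcal H(g)$ have second moments at most $3n^2$ on the diagonal and at most $n$ off it. So $\mathbb E\|\mathcal H(g)\|_4^4\le4Jn^2$. Also $\mathbb E\|\mathcal H(g)\|_F^2\le nJ$. Hence
$$
\omega(\mathcal U)\le\sqrt{2J}+C(\ell/J)^{1/4}\sqrt n+2\kappa\sqrt n,
$$
which proves (8). Fix $\gamma\le\alpha$ and $\kappa$ so small that $\omega(\mathcal U)\le b\sqrt n$, and put $\eta_1=\kappa b^2/2$.

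*(c) The case $\sigma_{\ell+1}(T)\le\eta_1$.* Consider the span of the eigenvectors of $T$ whose eigenvalues exceed $b^2/2$ in modulus. Each $u$ in it equals $Tx$ for some $x$ with $\|x\|\le2\|u\|/b^2$. The span is therefore contained in $\mathcal U$. Let $P$ project onto its orthogonal complement. Under (7) we have $\sigma_q(PF)\ge b$, and so
$$
\sigma_q(FDF^\top+T)\ge\sigma_q(PFDF^\top P)-\|PTP\|\ge b^2/2.
$$

*(d) Reducing the other case to finitely many matrices.* Let $\mathcal T^*=\{T\in\mathcal T:\sigma_{\ell+1}(T)>\eta_1\}$. Let $N_\eta(M)$ be the largest dimension of a subspace on which $\|Mv\|\le\eta\|v\|$. It is the same for real and complex subspaces, and a perturbation of rank $k$ changes it by at most $k$.

If $\sigma_q(FDF^\top+T)<\eta$, then $N_\eta(FDF^\top+T)>n-q$. Replace the entries of $D$ that exceed $K$ by 1. From now on $I\preceq D\preceq KI$, the matrix $L=FDF^\top$ has norm at most $K^3$, and we must exclude
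$$
N_\eta(L+T)\ge n-q-K\qquad\text{for some }T\in\mathcal T^*. \tag{9}
$$

The set $\mathcal T^*$ is unbounded, so we discretize resolvents. The real and imaginary parts of the entries of $(T+\mathrm iI)^{-1}$ lie in $[-1,1]$. Each is a polynomial of degree at most $2n$ in the $n$ parameters of $T$, divided by $\det(T^2+I)>0$. Comparing them with the multiples of $n^{-2}$ involves the signs of $O(n^4)$ polynomials of degree at most $2n$. By (F3), there is a set $\mathcal T'\subset\mathcal T^*$ of size $e^{O(n\log n)}$ such that every $T\in\mathcal T^*$ has a partner $T'\in\mathcal T'$ with
$$
\|(T+\mathrm iI)^{-1}-(T'+\mathrm iI)^{-1}\|\le2/n.
$$

Suppose that $\|(L+T)v\|\le\eta\|v\|$ with $\eta\le1$, and put $v'=(T'+\mathrm iI)^{-1}(T+\mathrm iI)v$. Then $\|Tv\|\le C\|v\|$, so $\|v'-v\|\le C\|v\|/n$. Moreover $T'v'-Tv=\mathrm i(v-v')$. The map $v\mapsto v'$ is linear and injective, so for fixed $\eta$ and large $n$,
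$$
N_{2\eta}(L+T')\ge N_\eta(L+T).
$$
To exclude (9), it now suffices to prove, for each $T'\in\mathcal T'$, that
$$
P\{N_{2\eta}(L+T')\ge n-q-K\}\le e^{-n^2}. \tag{10}
$$

*(e) Proof of (10).* On $\{\|F\|\le K\}$, the density of $\sqrt nF$ is at most $e^{C_1n^2}$ times the standard Gaussian density, where $C_1=C_1(K)$. We may therefore take the entries of $F$ to be i.i.d. $N(0,1/n)$, provided we obtain the bound $e^{-(C_1+1)n^2}$.

Put $\zeta=\alpha\gamma/12$ and $j=\lceil\zeta n\rceil$. Call an $m_1\times m_2$ matrix *good* if fewer than $j$ of its $\min(m_1,m_2)$ singular values are at most $s$. Suppose $m_1,m_2\le n$ and the entries are i.i.d. $N(0,1/n)$. Applying (F2) to a largest square submatrix shows that the matrix fails to be good with probability at most $(Cs/\zeta)^{j^2}$. Fix $s\in(0,1)$ so that this is at most $e^{-(C_1+2)n^2}$.

Put $M=L+T'$. Split the columns of $F$ into $h\le5/\alpha$ blocks $F_i$, each with at most $\alpha n/4$ columns, and split $D$ accordingly. Let $M_i=M-F_iD_iF_i^\top$. Let the columns of $Q_i$ be orthonormal eigenvectors of $M_i$ for its eigenvalues in $[-2\eta,2\eta]$. Let the $n-\ell$ columns of $V$ be orthonormal eigenvectors of $T'$, omitting the $\ell$ eigenvalues of largest modulus.

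Each $Q_i$ is independent of $F_i$, and $V$ is non-random. Outside an event of probability $(h+1)e^{-(C_1+2)n^2}$, all the matrices $Q_i^\top F_i$ and $F^\top V$ are therefore good. We show that the event in (10) then cannot occur, if $\eta$ is small.

Suppose that it does. Let $\mathcal N$ be a subspace of dimension at least $n-q-K$ on which $\|Mv\|\le2\eta\|v\|$. Each $Q_i$ has at least $n-q-K-\alpha n/4\ge\alpha n/4$ columns, so $Q_i^\top F_i$ has at least as many rows as columns. For unit $v\in\mathcal N$,
$$
\|(Q_i^\top F_i)(D_iF_i^\top v)\|=\|Q_i^\top Mv-Q_i^\top M_iv\|\le4\eta.
$$
For each $i$, require $D_iF_i^\top v$ to be orthogonal to the right singular vectors of $Q_i^\top F_i$ whose singular values are at most $s$. This leaves a subspace $\mathcal N'$ of dimension at least $n-q-K-hj$. For unit $v\in\mathcal N'$ we have $\|D_iF_i^\top v\|\le4\eta/s$ for all $i$. Consequently,
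$$
\|F^\top v\|\le\|DF^\top v\|\le C\eta,\qquad\|T'v\|\le2\eta+K\|DF^\top v\|\le C\eta,
$$
with $C$ independent of $\eta$.

The omitted eigenvalues of $T'$ exceed $\eta_1$ in modulus, so $\|v-VV^\top v\|\le C\eta/\eta_1$. For small $\eta$ it follows that $\|V^\top v\|\ge1/2$ and
$$
\|(F^\top V)V^\top v\|\le C\eta+CK\eta/\eta_1\le s\|V^\top v\|.
$$
Hence $N_s(F^\top V)\ge n-q-K-hj$.

On the other hand, $F^\top V$ is a good $q\times(n-\ell)$ matrix with $q\le n-\ell$, so $N_s(F^\top V)\le n-\ell-q+j$. Together these bounds give
$$
\ell\le K+(h+1)j\le\gamma n/2+O(1),
$$
which is false for large $n$. This proves (10). Taking also $\eta\le b^2/2$ and using (c) completes the proof. ∎

### S.4 Proofs of Theorems 1 and 2

By passing to subsequences, we may assume either that $n$ and $q$ are constant or that $n\to\infty$. Put $\bar F=\tilde F/\sqrt n$, with $\tilde F$ from Lemma 1. Then $\|\bar F\|=O_p(1)$. Multiplying the conditional densities in Assumption 3 shows that $\tilde FO$ has a density at most $K^{nj}$, for every $q\times j$ matrix $O$ with orthonormal columns. The condition $np^{1-2\delta}\to\infty$ says that $\sqrt{np}=o(np^{1-\delta})$.

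*Proof of Theorem 1.* Taking $T=T_0$ in the definition of $\rho_j$ gives
$$
\hat\rho_j\le n\mu_j\|\bar F\|^2+\|W\|,
$$
where $\mu_j=0$ for $j>q$. This proves the upper bounds in (3).

With $D=D_\mu/\mu_q$ we also have
$$
\hat\rho_q\ge n\mu_q\,\rho_q(\bar FD\bar F^\top)-\|W\|.
$$
Proposition 1 (for constant $n$) or Proposition 2 (for $n\to\infty$) gives $1/\rho_q(\bar FD\bar F^\top)=O_p(1)$. This proves the lower bound for $\hat\rho_q$. For $\hat\rho_{r_0}$, apply the same argument to the first $r_0$ columns of $\bar F$. The other columns contribute a term of norm $O_p(np^{1-\delta})=o_p(np)$. Monotonicity in $j$ completes the proof of (3).

By (3), $\hat R_{r_0}\asymp_pp^\delta$ and $\hat R_q\asymp_p(np^{1-2\delta})^{1/2}$, and both diverge. By monotonicity, the maximum of all the other ratios is $O_p(1)$. ∎

*Proof of Theorem 2.* Let $F_+$ and $F_-$ be $\bar F$ without its first row and without its last row, respectively. Since $\nabla T_0=0$,
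$$
\nabla S=nF_+D_\mu F_+^\top-nF_-D_\mu F_-^\top+\nabla W,\qquad\|\nabla W\|\le2\|W\|.
$$
Dropping the negative term gives the upper bounds in (3). Compressing $\nabla S$ to $\ker F_-^\top$ gives
$$
\hat\rho_j\ge n\mu_j\,\sigma_{2q}\big((F_+,F_-)\big)^2-2\|W\|\qquad(j\le q).
$$
It remains to show that $1/\sigma_{2q}((F_+,F_-))=O_p(1)$.

Suppose $n\ge2q+1$ is constant. Then $(F_+,F_-)$ has full column rank when the columns of $\bar F$ are the coordinate vectors numbered $2,4,\dots,2q$. It therefore has full rank outside a proper algebraic set, and the density bound gives the assertion.

Suppose $n\to\infty$, and work on $\{\|\bar F\|\le K\}$ with $K$ large. The argument of part (a) above, with $\mathcal U=\{0\}$, gives $\sigma_q(F_-)\ge b$ outside an event of vanishing probability. Hence $\|F_+w_1+F_-w_2\|\ge b/4$ for all unit $(w_1,w_2)$ with $\|w_1\|\le b/(4K)$.

For every other unit vector, the successive coordinates of $\sqrt n(F_+w_1+F_-w_2)$ have conditional densities at most $4K^2/b$. An $\eta$-net of these vectors has size $(C/\eta)^{2q}$. So $\|F_+w_1+F_-w_2\|\ge\eta$ for all of them, except with probability $C^n\eta^{n-1-2q}$. This tends to 0 for small $\eta$. ∎

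### S.5 Proof of Theorem 3

In each part we construct two priors on models, with different values of $q$. Up to mass $o(1)$, both are supported on models that satisfy Assumptions 1–3 with common constants. An estimator that is consistent along every sequence of models would have vanishing average error under both priors, and we show that this is impossible. Throughout, $G=I_p$, and the $f_t$ are i.i.d. standard normal and independent of the noise.

*(i)* Further observations can only help, so take $n=n_*(\bar q)-1$. By (4), $d_{\bar q-1}\le0$.

Put $\beta=p^{-\delta}$, and draw $\Delta$ uniformly from $\{\Delta\in\mathcal T:\|\Delta\|\le1\}$. Let the noise consist of $p$ independent stationary Gaussian series, each with covariance $I_n+\beta\Delta$ on the observation window and no correlation at lags $n$ or more. For large $p$, these series exist and satisfy Assumption 2(ii).

Draw the entries of $\Lambda$ independently, from $N(0,1)$ in the first $r_0$ columns and from $N(0,\beta)$ in the others. There are $\bar q-1$ columns under the first prior and $\bar q$ under the second. Assumption 1 holds with probability tending to 1.

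Let $F$ be the path of the first $\bar q-1$ factors, and let $z\in\mathbb R^n$ be the path of the additional one. Put $D=\mathrm{diag}(p^\delta I_{r_0},I)$. Given $(\Delta,F,z)$, the rows of $Y$ are i.i.d. $N(0,I_n+\beta\Omega)$. Under the two priors, $\Omega$ equals respectively
$$
\Omega_0=\Delta+FDF^\top,\qquad\Omega_1=\Delta+FDF^\top+zz^\top.
$$

Choose a regular $n\times(\bar q-1)$ matrix $F_0$, using Lemma 2. Since $d_{\bar q-1}\le0$, the map $\mathcal L_{F_0}$ is onto, and $\pi$ in (5) is invertible. Consider the event
$$
\mathcal E=\{\|\Delta\|\le1/2,\ \|F-F_0\|\le a,\ \|z\|\le a'\},
$$
where $a'$ is a small constant. Its probability is positive and does not depend on $p$.

By (6) and $\Phi(0)=0$, on $\mathcal E$ the equation $\Phi(\theta)=\pi(zz^\top)$ has a unique solution $\theta=\theta(F,z)$ in $\Theta$, and $\|\theta\|\le C\|z\|^2$. Implicit differentiation of (5) gives $\|\partial\theta/\partial F\|\le C\|z\|^2$. Both bounds are uniform in $D$.

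For small $a'$ and fixed $z$, the map
$$
(\Delta,F)\mapsto(\Delta+\Delta_\theta,\ F_\theta)
$$
is therefore injective on the convex set specified by $\mathcal E$, with Jacobian at least $1/2$. Its image lies in $\{\|\Delta\|\le1,\ \|F-F_0\|\le2a\}$, where the density of $(\Delta,F)$ is bounded above and below. By the choice of $\theta$,
$$
\Delta+FDF^\top+zz^\top=(\Delta+\Delta_\theta)+F_\theta DF_\theta^\top.
$$
Changing variables and then integrating over $z$ gives
$$
\mathbb E\{\psi(\Omega_1)\mathbf 1_{\mathcal E}\}\le C\,\mathbb E\psi(\Omega_0)\qquad\text{for every measurable }\psi\ge0.
$$
Take $\psi(\Omega)=P(\hat q=\bar q\mid\Omega)$. Consistency would make the right side tend to 0 and the left side tend to $P(\mathcal E)>0$, a contradiction.

*(ii)* Take standard normal white noise. Let the columns of $\Lambda$ be a uniformly random orthonormal frame, scaled to squared lengths $p$ for the strong factors and $p^{1-\delta}$ for the weak ones. The law of $Y$ is invariant under orthogonal transformations of $\mathbb R^p$. Its conditional law given $S$ therefore does not depend on $q$. In distribution,
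$$
S=(1+p)\mathcal W_{r_0}+(1+p^{1-\delta})\mathcal W_{q-r_0}+\mathcal W_{p-q},
$$
where the terms are independent and $\mathcal W_k$ is an $n\times n$ standard Wishart matrix with $k$ degrees of freedom.

For $k>n$, the likelihood ratio $\mathcal R$ of $\mathcal W_{k+1}$ to $\mathcal W_k$ is proportional to the square root of the determinant. Bartlett's decomposition and the bound $(\mathbb E\chi_i)^2\ge i-1$ give
$$
\mathbb E\mathcal R^2=\prod_{i=k-n+1}^k\frac i{(\mathbb E\chi_i)^2}\le\frac k{k-n}.
$$
By Hölder's inequality, the Hellinger affinity satisfies $\mathbb E\mathcal R^{1/2}\ge(\mathbb E\mathcal R^2)^{-1/2}\ge(1-n/k)^{1/2}$.

Compare $q=\bar q-1$ with $q=\bar q$. Two of the Wishart terms change, with $k=\bar q-r_0-1$ and $k=p-\bar q$. In both cases $n/k\le1-\alpha/2$ for large $p$. Affinities multiply over independent terms and do not decrease under measurable maps. The two laws of $Y$ thus have affinity at least $\alpha/2$, and no test between them is consistent.

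*(iii)* This is the usual second moment argument. Take standard normal white noise. Under both priors, let the first $r_0+1$ columns of $\Lambda$ be the first coordinate vectors, scaled to the required lengths. Under the second prior, add a column whose first $r_0+1$ entries vanish and whose other $p'=p-r_0-1$ entries are i.i.d. $N(0,\beta)$. Here $\beta=c\,p^{-\delta}$, and the constant $c>0$ is so small that $np\beta^2\le1/8$. Note that $n\beta=O(p^{\delta-1})\to0$.

The priors differ only in the last $p'$ rows of $Y$. Under the first, these rows are i.i.d. $N(0,I_n)$. Under the second, they are i.i.d. $N(0,I_n+\beta zz^\top)$ given the additional factor path $z$.

Condition on $\|z\|^2\le2n$, an event of probability at least $1/2$. With $z'$ an independent copy of the conditioned path, the second moment of the likelihood ratio is, for large $p$,
$$
\mathbb E\{1-\beta^2(z^\top z')^2\}^{-p'/2}\le\mathbb E\exp\{p\beta^2(z^\top z')^2\}\le2(1-4np\beta^2)^{-1/2}<3.
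$$
By the Cauchy–Schwarz inequality, an estimator with vanishing error under the first prior has error at least $1/2-o(1)$ under the second. ∎

## References

Ahn, S.C. and Horenstein, A.R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica*, **81**, 1203–1227.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, **70**, 191–221.

Ballico, E. and Ellia, Ph. (1987). The maximal rank conjecture for non-special curves in $\mathbb P^n$. *Mathematische Zeitschrift*, **196**, 355–367.

Bekker, P.A. and ten Berge, J.M.F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications*, **264**, 255–263.

Cai, J.-F., Qu, X., Xu, W. and Ye, G.-B. (2016). Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. *Applied and Computational Harmonic Analysis*, **41**, 470–490.

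Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, **161**, 781–815.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Fortin, A.-P., Gagliardini, P. and Scaillet, O. (2023). Latent factor analysis in short panels. Preprint.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *The Annals of Statistics*, **40**, 694–726.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, **2**, 85–93.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *The Review of Economics and Statistics*, **92**, 1004–1016.

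Onatski, A., Moreira, M.J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics*, **41**, 1204–1231.

Paulraj, A. and Kailath, T. (1986). Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **34**, 13–20.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, **316**, 573–577.

Prasad, S., Williams, R.T., Mahalanabis, A.K. and Sibul, L.H. (1988). A transform-based covariance differencing approach for some classes of parameter estimation problems. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **36**, 631–641.

Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

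Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, **2015**, 9594–9617.

Szarek, S.J. (1991). Condition numbers of random matrices. *Journal of Complexity*, **7**, 131–149.

Valiant, L.G. (1977). Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, 162–176. Springer.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probability Theory and Related Fields*, **150**, 471–509.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, **159**, 177–184.

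Zhang, A.R., Cai, T.T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *The Annals of Statistics*, **50**, 53–80.

Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2021). Factor modelling for clustering high-dimensional time series. arXiv:2101.01908.
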